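# Robo-advising: The Optimal Speed of Learning an Investor's Risk Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a robo-advisor can learn an investor's risk preferences in the framework of Alsabah, Capponi, Ruiz Lacedelli and Stern. They bound the number of periods in which their algorithm is not $\epsilon$-optimal by a quantity that is quadratic in the horizon $\tau$. We give an algorithm whose bound is linear in $\tau$ up to a logarithm. For small tolerances we prove a lower bound that matches it up to an absolute constant, jointly in the horizon, the accuracy, the confidence level, the number of states and the variances of the investor's mistakes. For mean-variance investors we remove the dependence on the risk aversion grid and show that the optimal rate, for small $\epsilon$ and up to logarithms, is $(\tau/\epsilon)^{3/2}$. At long horizons the optimal algorithm is deterministic. The short-horizon and mean-variance rates use publicly announced lotteries.

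## 1 Introduction

A robo-advisor can discover a client's risk aversion by asking her to choose portfolios herself. Each request takes her time, and each answer is noisy. Alsabah et al. (2021) model this tradeoff in a market with $n$ states. Their algorithm asks $C(s)$ times in state $s$ and then invests on its own. Their main result (Theorem 4.1) is that, with probability at least $1-2\delta$, its expected reward over the next $\tau$ periods is within $\epsilon$ of that of an omniscient advisor in all but

$$
O\Big(\frac{\tau^2 r_{\max}\sum_s C(s)}{\epsilon}\ln\frac1\delta\Big)\tag{1}
$$

periods. Here $r_{\max}$ bounds the rewards. If mistakes in state $s$ have variance $\sigma_s^2$ and the risk aversion grid has spacing $\xi$, their Lemma 4.2 supplies $C(s)=1+4n\sigma_s^2/(\delta\xi^2)$.

We replace (1) by the minimax rate. Put $c_s=1+\sigma_s^2/\xi^2$ and $c=(c_s)_s$. The rate is $\tau r_{\max}\Psi/\epsilon$, where

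$$
\Psi=\sum_s c_s\ln\Big(2+\frac{\tau}{c_s}\Big)+\Big[\|c\|_2+\|c\|_1\ln\Big(1+\frac{\tau}{\|c\|_1}\Big)\Big]\ln\frac1\delta .\tag{2}
$$

Every term in (2) is necessary. A new algorithm is also necessary, because the original one does attain the factor $\tau^2$.

Our algorithm has two ingredients. It limits how often it asks within a single horizon. It also concentrates its later questions in a few randomly chosen horizons, and draws the lottery that selects them only when the questions are about to affect the investor's outlook. The lottery produces the Euclidean norm in (2), as well as the exponent $3/2$ for mean-variance investors.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives the algorithm and the matching bounds. Section 5 treats mean-variance investors, and Section 6 concludes. The Appendix contains the proofs and the discounted case.

## 2 Literature Review

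The closest work is Alsabah et al. (2021), whose model and performance measure we adopt. We know of no later improvement of (1), and of no lower bound for their problem. Subsequent studies of robo-advising examine the frequency of client interaction (Capponi et al., 2022), the design of questionnaires (Cheng et al., 2023) and feedback through scores (Wang and Wong, 2026). Their objectives differ from counting the periods of suboptimal service.

That count is the sample complexity of exploration of Kakade (2003). Bounds for general Markov decision processes, such as those of Lattimore and Hutter (2012), scale as $\epsilon^{-2}$ and do not involve paid feedback. Krueger et al. (2020) and Kazemipour et al. (2025) study rewards that are costly or not always observed. Maran et al. (2026) and Pla et al. (2026) obtain optimal rates with exogenous states, for regret and for sampling oracles respectively. There the dynamics are unknown, whereas here the unknown is the investor.

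We borrow several tools. Our estimator is the median of means (see Lugosi and Mendelson, 2019). Delaying updates by one horizon appears in Lattimore and Hutter (2012). The lottery is related to hidden exploration in incentivized learning (see Slivkins, 2024) and to disclosure at a belief threshold in Ely (2017). The lower bounds apply standard testing inequalities (Tsybakov, 2009; Kaufmann et al., 2016) to markets constructed here.

## 3 Model

### 3.1 System States and Actions

The market state $s_t$ follows a known Markov chain on a set $\mathcal S$ of size $n$, and actions do not affect it. In each period the robo-advisor either picks a portfolio from a finite menu or asks the investor to pick one. Asking costs $\kappa>0$.

### 3.2 Investor's Behavior

In state $s$ the investor has an unknown risk aversion $\theta_s$. It lies in a finite set $\Theta\subset\mathbb R$ whose points are at least $\xi$ apart. Portfolio $a$ gives her utility $u(\theta_s,s,a)$. The optimal portfolio $g(\theta,s)$ is one-to-one in $\theta$.

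When asked, she independently draws $\tilde\theta$ from an unknown distribution $\mathcal B_s$ on $\Theta$ and picks $g(\tilde\theta,s)$. This reveals $\tilde\theta$, which we call her *answer*. The distribution $\mathcal B_s$ has mean $\theta_s$ and variance at most a known number $\sigma_s^2$.

The reward $r_t$ is the true utility of the portfolio held, less $\kappa$ if she was asked. The robo-advisor does not observe it. Every action has reward in $[-r_{\max},r_{\max}]$.

### 3.3 Robo-Advisor Policy

The public history $h_t$ contains the states up to time $t$ and the earlier actions and answers. Alsabah et al. consider deterministic functions of $h_t$. We also allow a policy to choose actions at random, and to toss public coins after seeing $s_t$, whose outcomes become part of $h_t$. Our lower bounds hold for this larger class. Theorem 4.1(ii) stays within the original class.

Define the *loss* $\ell_t=\max_a u(\theta_{s_t},s_t,a)-r_t\in[0,2r_{\max}]$. An omniscient advisor has zero loss, so the gap between its $\tau$-period value and that of a policy $\mathcal P$ is

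$$
G_t=V^*_\tau(s_t,\theta)-V^{\mathcal P}_\tau(h_t,\theta)=\mathbb E\Big[\sum_{t'=t}^{t+\tau-1}\ell_{t'}\,\Big|\,h_t\Big].
$$

We call $t,\dots,t+\tau-1$ the *window* of $t$. Period $t$ is *bad* if $G_t>\epsilon$ and *good* otherwise. Let $m$ be the total number of bad periods.

We fix $\tau$ and let time run forever. Losses are nonnegative, so the upper bounds remain valid if windows are cut off at a terminal date. Throughout, $\delta\le1/2$ and $\lambda=\ln(1/\delta)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, which we do not optimize.

## 4 Near-Optimal Rewards

### 4.1 Algorithm

The *$(k,b)$-estimate* splits $kb$ answers into $k$ groups of size $b$, takes a median of the group averages, and rounds it to a nearest point of $\Theta$. Put $b_s=\lceil2^{12}c_s\rceil$.

**Lemma 4.1.** *With probability at least $1-16^{-k}$, the $(k,b)$-estimate in state $s$ is within $64\sigma_s/\sqrt b$ of $\theta_s$. If $b\ge b_s$, it then equals $\theta_s$.*

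Time is divided into *blocks* of $\tau$ periods. Each state $s$ moves through stages $0,1,\dots,I_s$, where $I_s\ge1$. The inputs are:

- for $0\le i<I_s$, integers $k_{s,i}$ and $b_{s,i}$, which define a quota $Q_{s,i}=k_{s,i}b_{s,i}$;
- for $1\le i<I_s$, a rate $q_{s,i}\in\{1,\frac12,\frac14,\dots\}$.

Let $\hat\theta_{s,i+1}$ be the $(k_{s,i},b_{s,i})$-estimate from the first $Q_{s,i}$ answers of stage $i$.

Changes of stage or rate are decided at the ends of blocks. A change decided at the end of block $j$ takes effect in block $j+2$, and no other change is decided for that state in between.

**Algorithm 1.** All states start in stage 0. At visits to state $s$, act as follows.

1. *Stage 0.* In each block, start afresh and run cycles $k=1,2,\dots$. In cycle $k$, ask at the next $b_s$ visits. At the following $2^kb_s$ visits, invest according to the $(k,b_s)$-estimate from this block's answers. Decide to advance once the stage has produced $Q_{s,0}$ answers in total.

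2. *Stage $i$, for $1\le i<I_s$.* Write $Q=Q_{s,i}$. The first $Q$ visits to $s$ in each block are *eligible*. At eligible visits, ask if the lottery below says so. Whenever not asking, hold $g(\hat\theta_{s,i},s)$. The stage consists of *rounds*, each with a rate $q$, starting from $q=q_{s,i}$. At the end of a block:
   - if the round has produced at least $Q$ answers, decide to advance;
   - otherwise, if it has had at least $24Q/q$ eligible visits, it *fails*, and the next round has rate $2q$.

3. *Stage $I_s$.* Hold $g(\hat\theta_{s,I_s},s)$ and never ask.

*The lottery.* Let $\mathcal G_j$ be the information available at the end of block $j$, trivial for $j\le0$. For a state governed by rule 2 in block $j$, let $q_s$ be its rate and $\tilde v_{s,j}$ its number of eligible visits in that block. For each rate $q$ used in block $j$, monitor

$$
M_t^{j,q}=\mathbb E\Big[\sum_{s:\,q_s\ge q}q_s\tilde v_{s,j}\,\Big|\,\mathcal G_{j-2},s_1,\dots,s_t\Big]
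$$

for $t$ in blocks $j-1$ and $j$. This is computable from the market model. Put $\eta=\epsilon/(2r_{\max})$. The first time $M_t^{j,q}>\eta/4$, toss one public coin that shows heads with probability $q$.

At an eligible visit with rate $q$ in block $j$, ask if that coin has shown heads, and do not ask if it has shown tails. If it has not been tossed, ask with probability $q$, independently. A round with rate 1 asks at all eligible visits, so it cannot fail.

### 4.2 Sample Complexity Analysis

We may generate the answers in advance, as an independent sequence for each pair $(s,i)$. The estimates $\hat\theta_{s,i}$ are then defined and independent whether or not their stages are reached. Let $e_{s,i}\in[0,1]$ be the loss from holding $g(\hat\theta_{s,i},s)$ in state $s$, divided by $2r_{\max}$. Let $\mathcal E$ be the event that $e_{s,I_s}\le\eta/(4\tau)$ for all $s$.

The next lemma applies to any inputs. It shows that a lottery with rate $q$ multiplies the cost of an answer by $q$ and the cost of a poor interim estimate by $1/q$.

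**Lemma 4.2.** *Let $B=\|c\|_1\ln(1+\tau/\|c\|_1)$ if all $I_s=1$, and $B=\tau$ otherwise. With probability at least $1-\delta/2$, either $\mathcal E$ fails or*

$$
m\lesssim\frac\tau\eta\Bigg\{\sum_s\Big[Q_{s,0}+c_s\ln\Big(1+\frac\tau{c_s}\Big)\Big]+\sum_s\sum_{i=1}^{I_s-1}\Big[q_{s,i}Q_{s,i}+e_{s,i}\frac{Q_{s,i}+\tau}{q_{s,i}}\Big]+B\lambda\Bigg\}+\tau\lambda .
$$

Balancing the two costs gives our main result.

**Theorem 4.1.** *Let $\tau\ge1$ and $\epsilon>0$.*

*(i) The inputs of Algorithm 1 can be chosen so that, for every investor, with probability at least $1-\delta$,*

$$
m\lesssim\frac{\tau r_{\max}}{\epsilon}\,\Psi+\tau\lambda .\tag{3}
$$

*The last term can be dropped if $\epsilon\le r_{\max}$.*

*(ii) There are inputs with all $I_s=1$ for which the algorithm is deterministic and uses neither $\epsilon$ nor the transition probabilities. This version satisfies the same guarantee when $\tau\ge\|c\|_1$. For every $\tau$, it satisfies the guarantee with $\Psi+\|c\|_1\ln(n/\delta)$ in place of $\Psi$.*

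To compare with (1), note that $\Psi\lesssim\|c\|_1\lambda\ln(2+\tau)$ and that the value of $C(s)$ quoted there is at least $c_s$. For $\epsilon\le r_{\max}$, the gain is therefore at least of order $\tau/\ln(2+\tau)$. It can be much larger. If every $c_s$ equals $\bar c\ge2$ and $\tau\le\bar c$, the old and new bounds are of order

$$
\frac{\tau^2r_{\max}\bar c}{\epsilon}\cdot\frac{n^2}{\delta}\ln\frac1\delta
\qquad\text{and}\qquad
\frac{\tau r_{\max}\bar c}{\epsilon}\Big(n+\sqrt n\,\ln\frac1\delta\Big).
$$

The range-based Lemma 4.3 of Alsabah et al. at best replaces $n^2/\delta$ by $n\ln(n/\delta)$ in the first expression.

The next theorem shows that (3) cannot be improved.

**Theorem 4.2.** *There is an absolute constant $a_0>0$ with the following property. Let $n\ge3$, $\tau\ge3$, $\delta\le a_0$, $\epsilon\le a_0r_{\max}/\sqrt n$, and $\sigma_s\ge2\xi$ for all $s$. There are a market, a grid, a utility and a cost $\kappa$ with these parameters such that, for every policy, some investor has*

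$$
m\gtrsim\frac{\tau r_{\max}}{\epsilon}\,\Psi
$$

*with probability greater than $\delta$. This holds even if the policy knows the exact support and variance of each $\mathcal B_s$.*

Finally, no sharper analysis of the original algorithm can remove its quadratic dependence on the horizon.

**Proposition 4.1.** *Fix $\epsilon$, $\delta$ and the inputs $C(s)\le C$ of the algorithm of Alsabah et al. For every sufficiently large $\tau$ there is a two-state instance, with $r_{\max}=1$ and $c_s\le4$, in which that algorithm has $m\gtrsim4^{-C}\tau^2\lambda/\epsilon$ with probability at least $\sqrt\delta$.*

## 5 Mean-Variance Investors

Both (1) and (3) diverge as the grid becomes finer. This can be avoided if small errors in risk aversion cause small losses. Suppose that, for all $s\in\mathcal S$ and $\theta,\theta'\in\Theta$,

$$
u(\theta,s,g(\theta,s))-u(\theta,s,g(\theta',s))\le\beta(\theta-\theta')^2.\tag{4}
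$$

For example, take mean-variance utility with one risky asset of excess return $\mu$ and variance $v$, and let the menu contain the optimal weights $\mu/(2\theta v)$. The left side of (4) is then $\mu^2(\theta-\theta')^2/(4v\theta\theta'^2)$, so (4) holds when risk aversion is bounded away from zero.

**Theorem 5.1.** *(i) Under (4), the inputs of Algorithm 1 can be chosen so that, with probability at least $1-\delta$,*

$$
m\lesssim\Big[\beta\sqrt{r_{\max}}\sum_s\sigma_s^2\Big(\frac\tau\epsilon\Big)^{3/2}+\frac{n\tau^2r_{\max}}\epsilon\Big]\ln\frac{n\ln(3+\beta\max_s\sigma_s^2/\epsilon)}{\delta}.
$$

*(ii) Let $n,\tau\ge2$, and let $\epsilon$ and $\delta$ be below an absolute constant. There is a mean-variance instance, with $\kappa=1$, $r_{\max}=2$, $\beta=1/4$ and $\sigma_s=1$, in which every policy has, for some investor and with probability greater than $\delta$,*

$$
m\gtrsim\frac{n(\tau/\epsilon)^{3/2}}{\ln(\tau/\epsilon)}.
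$$

The two bounds agree up to logarithms when $\epsilon\le1/\tau$. In contrast, (1) is already of order at least $n\tau^3/\epsilon^2$ at the grid spacing $\sqrt{\epsilon/\tau}$.

## 6 Concluding Remarks and Future Developments

We have found the worst-case number of periods in which a robo-advisor must fall short of an omniscient one. The lottery reduces that number by confining questions to fewer horizons. It does not reduce the total number of questions.

Two problems remain open. We do not know whether the short-horizon rate and the exponent $3/2$ can be attained without public coins. Also, our lower bounds take $\kappa$ comparable to $r_{\max}$, so they do not determine the rate when asking is much cheaper.

# Appendix

## A Proofs

### A.1 Upper Bounds

**Proof of Lemma 4.1.** By Chebyshev's inequality, a group average misses $\theta_s$ by more than $32\sigma_s/\sqrt b$ with probability at most $2^{-10}$. If the median does so, then so do at least $k/2$ groups. This has probability at most $2^k2^{-5k}=16^{-k}$. Rounding at most doubles the error, and $64\sigma_s/\sqrt{b_s}<\xi$. ∎

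We use a standard martingale bound, with a lag of two.

**Lemma A.1.** *Let $X_j\in[0,b]$ be adapted to a filtration $(\mathcal H_j)$, and put $\bar X_j=\mathbb E[X_j\mid\mathcal H_{j-2}]$. For $y>0$, each of the inequalities*

$$
\sum_jX_j\le2\sum_j\bar X_j+2by,\qquad\sum_j\bar X_j\le2\sum_jX_j+4by
$$

*holds with probability at least $1-2e^{-y}$.*

*Proof.* Take $b=1$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Along even indices, and along odd indices, the partial products of $e^{X_j-2\bar X_j}$ and of $e^{\bar X_j/2-X_j}$ are therefore nonnegative supermartingales. Each ever exceeds $e^y$ with probability at most $e^{-y}$. Add the bounds for the two parities. ∎

**Proof of Lemma 4.2.** Divide all losses by $2r_{\max}$. They now lie in $[0,1]$, and a period is bad if $G_t>\eta$.

Let $v_{s,j}$ be the number of visits to $s$ in block $j$. A primed sum runs over the states governed by rule 2 in that block, and $q_s,e_s$ denote their current rates and errors. The stages, rates and estimates $\hat\theta_{s,i}$ in force in block $j$ are $\mathcal G_{j-2}$-measurable.

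*Step 1: stage 0.* Cycle $k\ge2$ begins only after $2^{k-1}b_s$ visits. So $v$ visits in a block produce at most $v$ questions if $v\le b_s$, and at most $b_s(1+\log_2(v/b_s))$ otherwise. In both cases the number is at most $3b_s\ln(1+v/b_s)$.

Let $A_j$ be the number of stage-0 questions in block $j$. We have $A_j\le\tau$, and by concavity $A_j\lesssim\|c\|_1\ln(1+\tau/\|c\|_1)$. A state overshoots its quota by at most the questions of two blocks, so

$$
\sum_jA_j\lesssim\sum_s\big[Q_{s,0}+c_s\ln(1+\tau/c_s)\big].\tag{5}
$$

Condition on $\mathcal G_{j-2}$ and the market path. By Lemma 4.1, the investing part of cycle $k$ has expected loss at most $2^kb_s16^{-k}\le b_s$, and it follows $b_s$ questions. The expected stage-0 loss in block $j$ is thus at most $2A_j$.

Let $Z_j$ be the stage-0 loss in block $j$ plus $\sum'_se_sv_{s,j}$, and define

$$
\Phi_j=2A_j+{\sum_s}'\big(e_sv_{s,j}+q_s^2\tilde v_{s,j}\big).
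$$

Then $0\le\Phi_j\lesssim B$.

*Step 2: bad periods require alarms.* Say that block $j$ raises an *alarm* if one of its public coins shows heads, or if $\mathbb E[Z_j\mid h_t]>\eta/8$ for some $t$ in block $j-1$ or $j$.

Suppose that $\mathcal E$ holds and that neither block $j$ nor block $j+1$ raises an alarm. Let $t$ be in block $j$. Its window lies in these two blocks. States in their final stage contribute at most $\eta/4$ to $G_t$, and $Z_j+Z_{j+1}$ contributes at most $\eta/4$. It remains to count the questions asked under rule 2.

Fix $j'\in\{j,j+1\}$. Any of its coins tossed by time $t$ has shown tails and produces no more questions. If some coins are untossed, let $q$ be the smallest of their rates. Given $h_t$ and the market path, each remaining eligible visit whose coin is untossed leads to a question with probability $q_s$, whether or not that coin is tossed later. The expected number of such questions given $h_t$ is therefore at most $M_t^{j',q}\le\eta/4$.

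Hence $G_t\le\eta$. It follows that, on $\mathcal E$,

$$
m\le2\tau\cdot\#\{\text{alarms}\}.
$$

*Step 3: counting alarms.* Write $\mathbb E_j$ for expectation given $\mathcal G_{j-2}$. By Doob's maximal inequality, the coin of rate $q$ is tossed with conditional probability at most $(4/\eta)\sum'_{s:q_s\ge q}q_s\mathbb E_j\tilde v_{s,j}$. If tossed, it shows heads with probability $q$. The dyadic rates $q\le q_s$ sum to at most $2q_s$. So some coin of block $j$ shows heads with conditional probability at most

$$
\frac8\eta{\sum_s}'q_s^2\,\mathbb E_j\tilde v_{s,j}.
$$

Doob's inequality bounds the probability of the other kind of alarm by $8\mathbb E_jZ_j/\eta$. By Step 1, the total is at most $8\mathbb E_j\Phi_j/\eta$.

Apply Lemma A.1 with $y=\ln(12/\delta)$, first to the alarm indicators and then to $\Phi_j$. Outside an event of probability $\delta/3$, on $\mathcal E$,

$$
m\lesssim\frac\tau\eta\Big(\sum_j\Phi_j+B\lambda\Big)+\tau\lambda.\tag{6}
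$$

*Step 4: summing over rounds.* Consider a round with quota $Q$ and rate $q$. Before the block in which its end is decided, it has fewer than $Q$ questions and fewer than $24Q/q$ eligible visits. Its last two blocks add at most $2Q$ of each. So it has at most $3Q$ questions and $26Q/q$ eligible visits. The same bounds hold for a round that never ends.

Since $v_{s,j}\le(1+\tau/Q)\tilde v_{s,j}$ and rates double between rounds,

$$
\sum_j{\sum_s}'e_sv_{s,j}\le52\sum_s\sum_{i=1}^{I_s-1}e_{s,i}\frac{Q_{s,i}+\tau}{q_{s,i}}.\tag{7}
$$

Let $Y=\sum_j\sum'_sq_s^2\tilde v_{s,j}$. It is finite because there are finitely many rounds. Let $X_j\le\tau$ be the number of rule-2 questions in block $j$, each weighted by its rate. Given $\mathcal G_{j-2}$ and the whole market path, $X_j$ has mean $\sum'_sq_s^2\tilde v_{s,j}$. Lemma A.1, in the filtration enlarged by the market path, gives

$$
Y\le2\sum_jX_j+4\tau y
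$$

outside an event of probability $\delta/6$.

A round of rate $q$ contributes at most $3qQ$ to $\sum_jX_j$. Unless it is the first of its stage, it follows a failed round of rate $q/2$, which contributed at least $12qQ$ to $Y$. Thus $\sum_jX_j\le3\sum_{s,i}q_{s,i}Q_{s,i}+Y/4$, and so

$$
Y\le12\sum_s\sum_{i=1}^{I_s-1}q_{s,i}Q_{s,i}+8\tau y.\tag{8}
$$

If all $I_s=1$, then $Y=0$. Substituting (5), (7) and (8) in (6) proves the lemma. ∎

**Proof of Theorem 4.1.** Take $b_{s,i}=b_s$ throughout, and put $k_s^*=\lceil\ln(4\|c\|_1/(c_s\delta))\rceil$. If the last estimate in each state uses at least $k^*_s$ groups, Lemma 4.1 gives $\mathbb P(\mathcal E^c)\le\delta/4$.

For (ii), take $I_s=1$ and $k_{s,0}=k_s^*$. Then

$$
\sum_sQ_{s,0}\lesssim\sum_sc_s\ln\frac{\|c\|_1}{c_s}+\lambda\|c\|_1 .
$$

The right side is at most $\|c\|_1\ln(n/\delta)$ by concavity, and it is $\lesssim\Psi$ when $\tau\ge\|c\|_1$. Lemma 4.2 gives (ii).

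For (i) we may now assume $\tau<\|c\|_1$. Put $D=(\sum_sb_s^2)^{1/2}+\tau$. Since $\ln(1+x)\ge x/2$ on $[0,1]$, we have $D\lambda\lesssim\Psi$. Set

$$
k_{s,0}=\lceil\log_2(2+\tau/b_s)\rceil,\qquad k_{s,i}=2^ik_{s,0},
$$

and let $I_s-1$ be the least $i\ge0$ with $k_{s,i}\ge k_s^*$. Then $\sum_sQ_{s,0}\lesssim\Psi$.

For $1\le i<I_s$, write $k=k_{s,i}$ and put

$$
D_{s,i}=k\min\{b_s2^{k/2},D\}.
$$

Both entries of the minimum are at least $b_s+\tau$, so $D_{s,i}\ge Q_{s,i}+\tau$. Let $q_{s,i}$ be the largest dyadic rate not exceeding $(Q_{s,i}+\tau)/D_{s,i}$. We bound the two remaining sums in Lemma 4.2.

*The cost of questions.* By the choice of rate,

$$
q_{s,i}Q_{s,i}\le(b_sk+\tau)2^{-k/2}+\frac{b_s(b_sk+\tau)}D .
$$

The values $k/2$ are distinct integers that are at least $k_{s,0}$, so the first terms sum over $i$ to at most $6b_s$. At most $k_{s,0}$ stages have $b_sk<\tau$, and in each of them the second term is at most $2b_s$. In the other stages it is at most $2b_s^2k/D$, where $k<2k_s^*$. Summing geometrically,

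$$
\sum_{s,i}q_{s,i}Q_{s,i}\lesssim\sum_sc_sk_{s,0}+\frac1{\|c\|_2}\sum_sc_s^2k_s^* .
$$

Now $k_s^*\lesssim\lambda+\sqrt{\|c\|_1/c_s}$, and $\sum_sc_s^{3/2}\le\|c\|_2\|c\|_1^{1/2}$ by the Cauchy–Schwarz inequality. The last term is therefore $\lesssim\lambda\|c\|_2+\|c\|_1$, and the whole sum is $\lesssim\Psi$.

*The cost of errors.* This sum is at most $2W$, where

$$
W=\sum_s\sum_{i=1}^{I_s-1}D_{s,i}\mathbf 1\{\hat\theta_{s,i}\ne\theta_s\}.
$$

The indicators are independent. Each has mean at most $4^{-k}$, because $\hat\theta_{s,i}$ uses $k/2$ groups. Using $e^x-1\le xe^x$, $D_{s,i}/(2D)\le k/2$ and $D_{s,i}\le kb_s2^{k/2}$, we get

$$
\ln\mathbb Ee^{W/(2D)}\le\sum_s\frac{b_s}{2D}\sum_{k\ge1}k\Big(\frac{\sqrt{2e}}4\Big)^k\le\frac{2\sum_sb_s}{D}.
$$

With probability at least $1-\delta/4$, therefore, $W\le4\sum_sb_s+2D\ln(4/\delta)\lesssim\Psi$.

Lemma 4.2 and a union bound give (3). Since $\Psi\ge\lambda$, its last term is redundant when $\epsilon\le r_{\max}$. ∎

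**Proof of Theorem 5.1(i).** We may assume $\eta<\tau$, since otherwise $m=0$. Put $\zeta_s=\beta\sigma_s^2/r_{\max}$ and $b_{s,i}=2^i\tau$. Let $I_s-1$ be the least $i\ge0$ with $2^i\ge2^{13}\zeta_s/\eta$. Take every $k_{s,i}$ equal to $k=\lceil\ln(2\sum_sI_s/\delta)\rceil$. Let $q_{s,i}$ be the largest dyadic rate not exceeding $\min\{1,\sqrt{\zeta_s/b_{s,i}}\}$.

By Lemma 4.1 and (4), with probability at least $1-\delta/2$ we have $e_{s,i+1}\le2^{11}\zeta_s/b_{s,i}$ for all $s$ and $i<I_s$. Then $\mathcal E$ holds, and $e_{s,i}\le2^{14}q_{s,i}^2$ for $1\le i<I_s$. As $Q_{s,i}\ge\tau$, both terms in the double sum of Lemma 4.2 are

$$
\lesssim q_{s,i}Q_{s,i}\le k\sqrt{\zeta_sb_{s,i}}.
$$

Their sum over $i$ is $\lesssim k\zeta_s\sqrt{\tau/\eta}$. The other terms in the braces total $\lesssim kn\tau$. Hence

$$
m\lesssim k\Big[(\tau/\eta)^{3/2}\sum_s\zeta_s+n\tau^2/\eta\Big],
$$

which is the claim. ∎

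### A.2 Lower Bounds

Our instances have *test states* $z_1,\dots,z_d$ and investors indexed by $\omega\in\{-1,1\}^d$. The sign $\omega_i$ affects only the preference and the answers at $z_i$. In all other states the preference is fixed and answers are exact. Write $\omega^i$ for $\omega$ with sign $i$ reversed. Each instance will have these properties:

- Every question loses at least 1.
- At $z_i$, every portfolio loses at least $L$ under one of the two signs, where $L\le1$.
- The two answer distributions at $z_i$ have the same support and variance, and relative entropy at most $\chi_i$ in either direction.

For a fixed policy, each investor defines a gap $G^\omega_t$ as a function of the history. We call a period *$\omega$-bad* if $G_t^\omega>\epsilon$.

Suppose we observe the process up to an almost surely finite stopping time that permits a bounded number of questions at $z_i$. By the chain rule, the relative entropy $\mathrm{KL}$ of $\mathbb P_\omega$ with respect to $\mathbb P_{\omega^i}$ is at most $\chi_i$ times the $\mathbb P_\omega$-expected number of those questions. For an observed event $F$, the Pinsker, Bretagnolle–Huber and data-processing inequalities state that

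$$
|\mathbb P_\omega(F)-\mathbb P_{\omega^i}(F)|\le\sqrt{\mathrm{KL}/2},\tag{9}
$$

$$
\mathbb P_\omega(F^c)+\mathbb P_{\omega^i}(F)\ge\tfrac12e^{-\mathrm{KL}},\tag{10}
$$

$$
\mathrm{KL}\ge\mathbb P_\omega(F)\ln\frac1{\mathbb P_{\omega^i}(F)}-\ln2.\tag{11}
$$

**Lemma A.2.** *Start from any history, and condition on a market path with at least $v$ visits to $z_i$ in the window. The expected losses at $z_i$ in the window under $\omega$ and $\omega^i$ sum to at least*

$$
\frac1{2\chi_i}\ln\Big(1+\frac{\chi_ivL}4\Big).
$$

*Proof.* Call the sum $R$. Each question loses at least 1, so $\mathrm{KL}\le\chi_iR$. Let $F$ be the event that at least half of the first $v$ actions at $z_i$ lose at least $L$ under $\omega^i$. On $F^c$, at least half lose at least $L$ under $\omega$. By (10), $R\ge(vL/4)e^{-\chi_iR}$. Now use $e^{2x}-1\ge xe^x$ with $x=\chi_iR$. ∎

Our markets consist of *components* that are visited in sequence. In each period, with an independent probability $\rho>0$, the market jumps to the initial state of the next component, if there is one. Each argument below examines a number $T$ of periods that does not depend on $\rho$. We choose $\rho$ so small that a jump within $T+\tau$ periods has probability at most $1/8$, for each $T$ used. Let $m_i$ be the number of bad periods in component $i$.

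A variable in $[0,1]$ with mean at least $\alpha$ is at least $\alpha/2$ with probability at least $\alpha/2$. Apply this to $\sum_ix_i\mathbf 1\{m_i\ge x_i\}/\sum_ix_i$ with $\omega$ uniformly random. We obtain

$$
\mathbb P(m_i\ge x_i)\ge\alpha\ \text{ for all }i\quad\Longrightarrow\quad\mathbb P_\omega\Big(m\ge\frac\alpha2\sum_ix_i\Big)\ge\frac\alpha2\ \text{ for some }\omega.\tag{12}
$$

Call a period of component $i$ *ambiguous* if it is $\omega$-bad or $\omega^i$-bad.

**Lemma A.3.** *Suppose that, with $\mathbb P_\omega$-probability at least $3/4$, the first $T$ periods of component $i$ contain $2N$ ambiguous periods. Let $a$ be the $\mathbb P_\omega$-expected number of questions at $z_i$ in these $T$ periods before the component's $N$th $\omega$-bad period. If $\chi_ia\le1/8$, then*

$$
\mathbb P_\omega(m_i\ge N)+\mathbb P_{\omega^i}(m_i\ge N)\ge\tfrac12 .
$$

*Proof.* Stop at that bad period or at the end of the $T$ periods, whichever comes first. Let $F$ be the event that the $T$ periods contain at least $2N$ ambiguous periods and fewer than $N$ $\omega$-bad ones. Then $\mathbb P_\omega(F)\ge3/4-\mathbb P_\omega(m_i\ge N)$. On $F$, at least $N$ periods are $\omega^i$-bad. By (9), $\mathbb P_{\omega^i}(F)\ge\mathbb P_\omega(F)-1/4$. ∎

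**Proof of Theorem 4.2.** Rescale so that $r_{\max}=1$. The test states are the $d=\lfloor n/3\rfloor$ states with the largest values of $c_s$, which we write as $c_1,\dots,c_d$. Since $d\ge n/5$ and $x\ln(1+\tau/x)$ is increasing and concave, restricting (2) to these states changes it by at most a constant factor. The other states serve as auxiliary states or are never reached.

Let $k_i=\lfloor\sqrt{c_i}\rfloor\ge2$, and take a sufficiently long grid of spacing $\xi$ around a point $\theta^0$. At $z_i$ the risk aversion is $\theta^0+\omega_i\xi$. The answers are $\theta^0\pm k_i\xi$, with probabilities $(1\pm\omega_i/k_i)/2$. They have the correct mean, and variance $(k_i^2-1)\xi^2\le\sigma_{z_i}^2$. Their relative entropy is

$$
\frac1{k_i}\ln\frac{k_i+1}{k_i-1}\le\frac4{k_i^2}\le\frac9{c_i}=:\chi_i .
$$

There is one portfolio for each grid point. It has utility 1 for that risk aversion and 0 for all others. Let $\kappa=1$. The three properties hold with $L=1$.

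We construct markets that force, up to a constant multiple of $\tau/\epsilon$, each of the four quantities

$$
\lambda\|c\|_1\ln\Big(1+\frac\tau{\|c\|_1}\Big),\qquad\sum_ic_i\ln\Big(1+\frac\tau{c_i}\Big),\qquad\|c\|_1,\qquad\lambda\|c\|_2 .
$$

The norms now range over the test states. The largest of the four is $\gtrsim\Psi$, so this proves the theorem.

*Step 1: the first two quantities.* Consider a component with an initial state $o$ and a set $\mathcal Z$ of test states. Put

$$
C=\sum_{z_i\in\mathcal Z}c_i,\qquad H=\lfloor\tau/2\rfloor,\qquad R=C\ln(1+H/C),\qquad p=\frac{400\epsilon}{HR}.
$$

Since $R\ge\ln2$, we have $pH\le1/2$ when $a_0$ is small. The market leaves $o$ with probability $p$ per period. From then on it draws its state independently from $\mathcal Z$, with probabilities $c_i/C$.

For a binomial variable $v$ and $x\ge1$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\frac v{x+v}\ge\frac{(\mathbb Ev)^2}{\mathbb E[v(x+v)]}\ge\frac{\mathbb Ev}{2(x+\mathbb Ev)}.
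$$

Integrating against $dx/x$ over $[c_i,\infty)$ yields $\mathbb E\ln(1+v/c_i)\ge\frac12\ln(1+\mathbb Ev/c_i)$.

Take a history that ends at $o$. With probability at least $\frac78\cdot\frac{pH}2$, the market leaves $o$ within $H$ steps and does not jump during the window. The window then includes at least $H$ draws from $\mathcal Z$. By Lemma A.2, the expected losses at $z_i$ under $\omega$ and $\omega^i$ sum to at least

$$
\Delta_i=\frac{7pH}{16}\cdot\frac{c_i}{36}\ln\Big(1+\frac HC\Big),\qquad\text{and}\qquad\sum_i\Delta_i>4\epsilon .
$$

Fix the signs outside $\mathcal Z$. Let $A$ be the set of sign patterns on $\mathcal Z$ for which the current period is good, and suppose its density exceeds $3/4$. For each $i$, more than half of the pairs $\{\omega,\omega^i\}$ then lie entirely in $A$. The average of $G_t^\omega\mathbf 1_A(\omega)$ over patterns is thus at least $\frac14\sum_i\Delta_i>\epsilon$, a contradiction. So every period at $o$ is bad for at least a quarter of the patterns.

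Draw $\omega$ uniformly. While the market remains at $o$, the history is independent of the signs on $\mathcal Z$. For $y>0$, the market remains there for $T=\lceil y/p\rceil$ periods with probability at least $\frac78e^{-2y}$. Given this, the fraction of these periods that are bad has mean at least $1/4$. Hence, with probability at least $e^{-2y}/10$, the number of bad periods in the component is at least

$$
\frac y{8p}\gtrsim\frac{y\tau}\epsilon\,C\ln\Big(1+\frac\tau C\Big).
$$

For the first quantity, use one component containing all test states, with $y=\lambda/4$. The probability is at least $\sqrt\delta/10>\delta$. For the second, use one component per test state, with $y=1$, and apply (12).

*Step 2: a three-state component.* Component $i$ has an initial state $o$, an intermediate state $w$ and the test state $z_i$. Given $q\in[300\epsilon,1]$, put $p=300\epsilon/(q\tau)\le1/\tau$. Apart from jumps, the transitions are

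$$
o\to w:\ \frac q\tau,\qquad w\to o:\ \frac1\tau,\qquad w\to z_i:\ p,\qquad z_i\to o:\ 1,
$$

and otherwise the state is unchanged. By induction, the probability of being at $w$ any fixed number of periods after entering the component is at most $q$.

Every period in this component is ambiguous. To see this, use $(1-2/\tau)^{\tau-2}\ge e^{-2}$. From $o$, the market reaches $z_i$ within the window with probability at least

$$
\frac78\binom{\tau-1}2\frac{qp}\tau e^{-2}\ge\frac78\cdot\frac{300\epsilon}{9e^2}>2\epsilon .
$$

From $w$ the probability is at least $\frac78(\tau-1)pe^{-2}>2\epsilon$, and from $z_i$ it is 1. Up to the choice of action at the first such visit, the process has the same law under $\omega$ and $\omega^i$. The two losses of that action sum to at least 1. Therefore $G_t^\omega+G_t^{\omega^i}>2\epsilon$.

*Step 3: the third quantity.* Use $d$ such components with $q=1$. The first $T=2N$ periods of component $i$ contain at most $600\epsilon N/\tau$ visits to $z_i$ in expectation. Lemma A.3 therefore applies, for every $\omega$, with $N=\lfloor c_i\tau/(43200\epsilon)\rfloor$. Apply (12) with $\alpha=1/4$.

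*Step 4: the fourth quantity.* Use $d$ such components with $q_i=\max\{c_i/\|c\|_2,d^{-1/2}\}$ and the corresponding $p_i$. The assumption on $\epsilon$ ensures $q_i\ge300\epsilon$. Note that $\sum_iq_i^2\le2$ and $\sum_iq_ic_i\ge\|c\|_2$.

Put $M=\lfloor\tau\lambda\|c\|_2/(30000\epsilon)\rfloor$ and $T=2M+1$. Suppose, for a contradiction, that $\mathbb P_\omega(m>M)\le\delta$ for all $\omega$. Fix $\omega$, and let $\nu$ be the $(M+1)$th $\omega$-bad period overall, with $\nu=\infty$ if there is none. Under $\mathbb P_\omega$, define:

- $a_i$, the expected number of questions at $z_i$ before $\nu$ and within the first $T$ periods of component $i$;
- $\bar m_i$, the expected number of bad periods in component $i$ before $\nu$.

Then $\sum_i\bar m_i\le M$.

Let $F$ be the event that component $i$ lasts at least $T$ periods and that $\nu$ comes after the first $T$ of them. We have $\mathbb P_\omega(F)\ge7/8-\delta\ge1/2$. On $F$, at least $M+1$ periods are $\omega^i$-bad, so $\mathbb P_{\omega^i}(F)\le\delta$. Stop at $\nu$ or at the end of those $T$ periods, whichever comes first. By (11), $\chi_ia_i\ge\lambda/2-\ln2\ge\lambda/4$. That is,

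$$
a_i\ge c_i\lambda/36.\tag{13}
$$

Each question at $z_i$ directly follows a period at $w$. The questions that follow a bad period contribute at most $p_i\bar m_i$ to $a_i$.

To count the others, cut the $T$ periods into at most $3M/\tau+1$ intervals of length at most $\tau-1$. An interval contains a visit to $w$ with probability at most $2q_i$. In each interval, consider the first good period at $w$, if there is one. This is a stopping time. Its window contains every question that directly follows a good period at $w$ in the interval. Because the period is good, the conditional expected number of questions in its window is at most $\epsilon$. Therefore

$$
a_i\le\frac{300\epsilon\,\bar m_i}{q_i\tau}+2\epsilon q_i\Big(\frac{3M}\tau+1\Big).\tag{14}
$$

Combine (13) and (14), using $2\epsilon q_i\le c_i\lambda/72$. Multiplying by $q_i$ and summing over $i$ gives

$$
\frac{\lambda\|c\|_2}{72}\le\frac\epsilon\tau\Big(300\sum_i\bar m_i+6M\sum_iq_i^2\Big)\le\frac{312\,\epsilon M}\tau .
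$$

This contradicts the choice of $M$. ∎

**Proof of Proposition 4.1.** Use the utility and answers of the previous proof, with one test state $z$, $k_1=2$ and $\omega_1=1$. Let $H=\lfloor\tau/2\rfloor$. The market moves from its initial state $o$ to the absorbing state $z$ with probability $p=4^{C+1}\epsilon/H^2$. For large $\tau$, $pH\le1/2$.

With probability at least $4^{-C}$ all answers at $z$ are low, and the algorithm then loses at least 1 in every period at $z$. Every period at $o$ therefore has $G_t\ge(pH/2)4^{-C}H=2\epsilon$. The market stays at $o$ for $\lceil\lambda/(4p)\rceil$ periods with probability at least $e^{-\lambda/2}=\sqrt\delta$. ∎

**Proof of Theorem 5.1(ii).** Let the safe asset have return 0, and let the risky asset have mean 1 and variance 1. A weight $a$ on the risky asset has utility $a-\theta a^2$ and loss $\theta(a-1/(2\theta))^2$. Put

$$
q=\sqrt{\epsilon/\tau},\qquad H=\lfloor\tau/2\rfloor,\qquad\mu=\max\{1,H/\ln(1/q)\}.
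$$

Let $\Delta$ be the power of two with $2^{14}\epsilon/\mu\le\Delta^2<2^{16}\epsilon/\mu$. For small $\epsilon$ we have $\Delta\le1/2$ and $\mu\le\tau$.

Take a grid $\Theta\subset[1,3]$ that contains $1$, $3$ and $2\pm\Delta$, and the menu $\{1/(2\theta):\theta\in\Theta\}$. At $z_i$ the risk aversion is $2+\omega_i\Delta$. The answers are $2\pm1$, with probabilities $(1\pm\omega_i\Delta)/2$. The two optimal weights differ by at least $\Delta/4$. With $\kappa=1$, the three properties hold with $L=\Delta^2/64$ and $\chi_i=4\Delta^2$.

There are $d=\lfloor n/2\rfloor$ components. Component $i$ starts at a state $o$, moves to $z_i$ with probability $q/\mu$, and returns from $z_i$ to $o$ with probability $1/\mu$.

Every period at $z_i$ is ambiguous. Indeed, the market remains there for $v=\lfloor\mu\rfloor$ periods with probability at least $7/(8e)$. For small $\epsilon$ we have $\chi_ivL\le4$, so Lemma A.2 gives

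$$
G_t^\omega+G_t^{\omega^i}\ge\frac7{8e}\cdot\frac{vL}{16}>2\epsilon .
$$

Let $N\ge\mu$ be an integer and $T=\lceil48N/q\rceil$. In the absence of jumps, the expected time of the $2N$th visit to $z_i$ is at most $1+\mu/q+2N(1+1/q)\le6N/q$. By Markov's inequality and the choice of $\rho$, the first $T$ periods contain $2N$ ambiguous periods with probability at least $3/4$.

We now bound the quantity $a$ of Lemma A.3. Each stay at $z_i$ directly follows a period at $o$. We split the questions into three classes.

- *Questions in stays that follow a bad period.* There are fewer than $N$ such periods before stopping. The stay that follows each has expected length at most $(q/\mu)\mu=q$, counting no stay as length zero. These contribute at most $qN$.
- *Questions in the first $H$ periods of stays that follow a good period.* Cut time into intervals of length $H$. The window of an interval's first good period at $o$ covers all such questions arising from that interval. These contribute at most $\epsilon\lceil T/H\rceil$.
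- *Questions after the first $H$ periods of a stay.* These contribute at most $Tq(1-1/\mu)^H\le Tq^2$.

Since $\epsilon/\tau=q^2$, we get $a\lesssim qN+\epsilon$. Also $\chi_i\lesssim\epsilon/\mu$. For a large absolute constant $K$ and small $\epsilon$, the choice $N=\lfloor\mu/(K\epsilon q)\rfloor$ therefore satisfies $N\ge\mu$ and $\chi_ia\le1/8$. Lemma A.3 and (12) give an investor for whom, with probability at least $1/8$,

$$
m\ge\frac{dN}8\gtrsim\frac{n(\tau/\epsilon)^{3/2}}{\ln(\tau/\epsilon)}.\qquad∎
$$

## B The Infinite-Horizon Case

Suppose rewards are discounted by $\gamma<1$, and let $\epsilon\le r_{\max}$. Put

$$
\tau=\Big\lceil\frac1{1-\gamma}\ln\frac{4r_{\max}}{\epsilon(1-\gamma)}\Big\rceil .
$$

**Corollary B.1.** *Run the algorithm of Theorem 4.1(i) with this horizon and accuracy $\epsilon/2$. With probability at least $1-\delta$, its discounted value is within $\epsilon$ of the omniscient value in all but*

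$$
O\Big(\frac{r_{\max}\Psi}{\epsilon(1-\gamma)}\ln\frac{4r_{\max}}{\epsilon(1-\gamma)}\Big)
$$

*periods.*

*Proof.* Losses lie in $[0,2r_{\max}]$, so the discounted gap at time $t$ is at most $G_t+2r_{\max}\gamma^\tau/(1-\gamma)\le G_t+\epsilon/2$. Apply Theorem 4.1(i). ∎

Up to logarithms, this replaces the factor $(1-\gamma)^{-2}$ in Theorem C.1 of Alsabah et al. by $(1-\gamma)^{-1}$.
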